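# How Approximate Is the Approximate PDP? The Exact Worst-Case Error of Data-Free Partial Dependence Plots

Claude

*Autonomous unpublished manuscript*

## Abstract

A Partial Dependence Plot (PDP) of a decision tree can be computed exactly from a dataset, or approximated from the node covers stored in the model. The two plots are known to disagree when features are dependent. We determine how large the disagreement can be.

Let $\varepsilon$ be the total variation distance by which shuffling the plotted features changes the distribution of rows over the leaves. For leaf values in $[0,1]$, the worst-case mean error of the approximate PDP, over trees of all sizes and depths, is exactly

$$
\Phi(\varepsilon)=\begin{cases}\dfrac{\varepsilon}{2}\Big(3+\ln\dfrac1{2\varepsilon}\Big)&\text{if }\varepsilon\le 1/2,\\[2mm] 2\varepsilon-\varepsilon^2&\text{if }\varepsilon\ge 1/2.\end{cases}
$$

Two features suffice to approach this value. The upper bound also gives depth-independent guarantees for Joint-PDPs, interaction values and Path-Dependent SHAP.

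As $\varepsilon\to0$, no method that reads only the model improves the leading term $\frac12\varepsilon\ln\frac1\varepsilon$. If the histogram of the plotted feature is also available, the optimal worst-case error drops to exactly $\varepsilon$ for $\varepsilon\le1/4$.

## 1 Introduction

Woodelf++ [Wettenstein et al., 2026] computes exact and approximate PDPs with one algorithm. It also introduces the *Full PDP*, which takes its evaluation points from the split thresholds. An approximate Full PDP therefore needs no data at all, since both its points and its values come from the model. This paper asks how accurate such a plot is, and whether a better one can be drawn from the same information.

### 1.1 Exact PDP

Let $M$ be a decision tree with threshold splits. Its leaves $\ell$ have values $w_\ell$, and $\Delta=\max w_\ell-\min w_\ell$. Let $B$ be a dataset and $P$ the distribution of a uniformly chosen row. Rows may repeat, so every finitely supported distribution with rational probabilities is a dataset.

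Fix a set $S$ of *plotted features*: one feature for a PDP, two for a Joint-PDP. Write a row as $(v,y)$, where $v$ holds the plotted features. The inputs that reach a node $u$ form a product $I_u\times R_u$. Put

$$
\alpha(u)=P(v\in I_u),\qquad \beta(u)=P(y\in R_u),\qquad \mu(u)=P(I_u\times R_u).
$$

The number $\mu(u)$ is the *cover* of $u$. Throughout, covers are counted on $B$ and are positive.

**Definition 1 (Partial Dependence Value).**

$$
\mathit{PDV}(v)=\mathbb E_{y\sim P}\,M(v,y)=\sum_{\ell:\,v\in I_\ell}w_\ell\,\beta(\ell).
$$

### 1.2 Approximate PDP

The approximation of Friedman [2001] walks down the tree. At a split on a plotted feature it follows $v$. At any other split it takes both branches, in proportion to their covers. Path-Dependent SHAP [Lundberg et al., 2020] is built on the same rule.

**Definition 2 (Approximate PDV).** Let $\hat\beta(\ell)$ be the product of $\mu(u')/\mu(u)$ over the edges $u\to u'$ on the path to $\ell$ for which $u$ splits on a feature outside $S$. Then

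$$
\widehat{\mathit{PDV}}(v)=\sum_{\ell:\,v\in I_\ell}w_\ell\,\hat\beta(\ell).
$$

### 1.3 Error and Dependence

We weight each part of a plot by the fraction of rows that lie there.

**Definition 3 (Error).** The error of a curve $g$ is $\mathrm{Err}(g)=\mathbb E_{v\sim P}\,|g(v)-\mathit{PDV}(v)|$.

To *shuffle* the plotted features is to draw $v$ and $y$ from two independent rows. A shuffled row reaches $\ell$ with probability $\alpha(\ell)\beta(\ell)$.

**Definition 4 (Visible and Total Dependence).** The *visible dependence* is

$$
\varepsilon=\frac12\sum_\ell|\mu(\ell)-\alpha(\ell)\beta(\ell)|.
$$

The *total dependence* $\varepsilon^*$ is the total variation distance between a row and a shuffled row.

Always $\varepsilon\le\varepsilon^*$. On a finite sample of continuous features, $\varepsilon^*$ is close to 1 even when the population is independent. The visible dependence counts only what the leaves can detect.

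> **Notations.** $T$: number of trees; $L$: leaves per tree; $D$: depth; $x_+=\max(x,0)$; $\tau$: an upper bound on the dependence; $\Phi$: the function in the abstract, with $\Phi(0)=0$.

The derivative of $\Phi$ is $1+\frac12\ln\frac1{2\varepsilon}$ on $(0,\frac12]$ and $2-2\varepsilon$ on $[\frac12,1]$. Hence $\Phi$ is increasing and concave.

### 1.4 Earlier Work

Filom et al. [2023] and Liu et al. [2025] show that cover-based explanations can differ between equivalent trees, and that their bias survives with unlimited data. Filom et al. also recover exact marginal attributions from the model alone when the trees are oblivious. Amoukou et al. [2022] measure the bias relative to conditional expectations and propose a leaf-based estimator, which we adapt in Sect. 6. We know of no earlier sharp bound on the bias in terms of the amount of dependence.

The closest inequality we know comes from communication complexity. In the formulation of Sect. 3, the Pythagorean lemma of Bar-Yossef et al. [2004] gives the bound $2\sqrt\varepsilon$. Our Theorem 3 is its sharp counterpart for total variation.

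Our proof uses the method of biconvex functions of Burkholder [1984], applied to a bi-martingale in the sense of Aumann and Hart [1986]. Building such a function by integrating simpler ones is an established technique [Osękowski, 2012], and so is the use of zigzag martingales as extremal examples.

Karakulev and Singh [2026] obtain the sharp modulus $\omega(x)=x(1+\ln\frac1{2x})$ for a different problem: the change in variance-based feature importance when labels are replaced by predictions. They note that $\omega$ also occurs in a martingale inequality of Bañuelos and Osękowski. On $[0,\frac12]$ our function equals $\varepsilon+\omega(\varepsilon)/2$. Our proof does not use these results.

### 1.5 Contributions

1. **The exact worst-case error.** The approximate PDP has error at most $\Delta\Phi(\varepsilon)$ (Sect. 3). No smaller function works at any level of dependence, even with two features (Sect. 4). The same function is the exact worst-case distance to the conditional average $\mathbb E[M\mid v]$, in terms of $\varepsilon^*$.
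2. **Optimality among data-free methods.** Friedman's rule is asymptotically minimax among all methods that read only the model, including the leading constant (Sect. 5).
3. **The value of one histogram.** The marginal distribution of the plotted feature removes the logarithm, and the resulting bound is optimal (Sect. 6).

| Information | Method | Its worst-case error | Lower bound for all methods |
|---|---|---|---|
| Model with covers | Approximate PDP | $\Phi(\tau)$ | $(1-o(1))\,\Phi(\tau)$ |
| Model and one histogram | Formula (6) | $\tau$ | $\tau$ |
| Model and all rows | Exact PDP | $0$ | $0$ |

*Table 1: Errors for leaf values in $[0,1]$ and visible dependence at most $\tau\le1/4$.*

## 2 Preliminaries

### 2.1 Routings and Hybrids

**Definition 5 (Routing; Hybrid).** A *colored tree* is a finite rooted tree whose internal nodes are red or blue. A *routing* $p$ gives each internal node a probability distribution over its children. We write $p(u)$ for the probability of reaching $u$. The total variation distance between two routings is

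$$
d(p,q)=\sum_\ell\big(p(\ell)-q(\ell)\big)_+=\frac12\sum_\ell|p(\ell)-q(\ell)|.
$$

The *hybrid* $p|q$ follows $p$ at red nodes and $q$ at blue nodes.

Suppose that all edge probabilities are positive. Give each node a *label* $(a,b)$ as follows. Along the path to the node, take the ratio of each edge's $q$-probability to its $p$-probability. Then $a$ is the product of these ratios over the edges leaving red nodes, and $b$ is the product over the edges leaving blue nodes.

At a leaf, $q(\ell)=ab\,p(\ell)$ and $(p|q)(\ell)=b\,p(\ell)$. For a leaf drawn from $p$,

$$
d(p,q)=\mathbb E(1-ab)_+,\qquad d(p,p|q)=\mathbb E(1-b)_+,\qquad d(q,p|q)=\mathbb E(b-ab)_+. \tag{1}
$$

Labels can also be used to specify routings. Label a binary colored tree with positive pairs, starting from $(1,1)$. Require each red node to lie strictly between its children on a line of constant $b$, and each blue node likewise on a line of constant $a$. Let $p$ use the weights that express each node as the average of its children. Let $q$ multiply the weight of an edge $(a,b)\to(a',b')$ by $a'b'/(ab)$. These are positive routings with the given labels.

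### 2.2 Biconvex Functions

**Definition 6 (Biconvexity).** A function on $(0,\infty)^2$ is *biconvex* if it is convex in each variable when the other is fixed.

Each step of a walk drawn from $p$ keeps one coordinate of the label fixed and preserves the mean of the other. Jensen's inequality at every node therefore gives, for every biconvex $W$,

$$
W(1,1)\le\mathbb E\,W(a,b). \tag{2}
$$

## 3 Bounding the Error with Hybrid Routings

Color a node of $M$ red if it splits on a plotted feature, and blue otherwise. Shuffled rows define the *shuffle routing* $p(u)=\alpha(u)\beta(u)$. The rows of $B$ define the *cover routing* $q(u)=\mu(u)$. Thus $d(p,q)=\varepsilon$.

**Proposition 1.** *We have $\mathrm{Err}(\widehat{\mathit{PDV}})\le\Delta\, d(p,p|q)$. For the leaf values $w_\ell=\mathbf 1[b(\ell)<1]$, the error equals $d(p,p|q)$.*

*Proof.* Along a path, $\alpha$ changes only at red nodes and $\beta$ only at blue nodes. Hence $(p|q)(\ell)=\alpha(\ell)\hat\beta(\ell)$ and $b(\ell)=\hat\beta(\ell)/\beta(\ell)$.

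For fixed $v$, both $\beta$ and $\hat\beta$ sum to 1 over the leaves with $v\in I_\ell$. Therefore

$$
|\mathit{PDV}(v)-\widehat{\mathit{PDV}}(v)|\le\Delta\sum_{\ell:\,v\in I_\ell}\big(\beta(\ell)-\hat\beta(\ell)\big)_+ .
$$

For the stated leaf values, the left side equals the sum. Averaging over $v$ gives leaf $\ell$ the weight $\alpha(\ell)$, which turns the sum into $d(p,p|q)$. ∎

It remains to determine how far a hybrid can be from two routings that are close to each other.

**The simple approach.** Comparing the routings one level at a time gives $2D\varepsilon$, which deteriorates with depth. Passing through Hellinger distance and the Pythagorean lemma gives $2\sqrt\varepsilon$. At $\varepsilon=0.01$ and $D=10$, both bounds equal $0.2$, whereas $\Phi(0.01)<0.035$.

**The sharp approach.** We apply Formula (2) to a combination of two kinds of functions. For $0<s\le1$, let

$$
Q_s=\{(a,b)\in(0,\infty)^2:\ |a-1|\le s,\ |1/b-1|\le s\}.
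$$

Set $N_s=0$ outside this rectangle. Inside it, set

$$
N_s(a,b)=\frac1{2s}\min\Big\{(1+s-a)\big(1-(1-s)b\big),\ (a-1+s)\big((1+s)b-1\big)\Big\}.
$$

All four factors are nonnegative on $Q_s$, so $N_s\ge0$. Also define

$$
W_0(a,b)=\begin{cases}1-a/4&\text{if }a\le2,\ b\ge1/2,\\ 1/a&\text{if }a\ge2,\ ab\ge1,\\ 1-ab+ab^2&\text{if }b\le1/2,\ ab\le1.\end{cases}
$$

The following properties are proved in Appendix A.

**Lemma 2.** *The functions $W_0$ and $V_s=(1-ab)_++N_s$, for $0<s<1$, are biconvex. Moreover, for all $a,b>0$,*

$$
W_0(a,b)+\int_0^1N_s(a,b)\,\frac{ds}{2s}\ \le\ \min(b,1)+(1-ab)_+ . \tag{3}
$$

**Theorem 3 (Hybrid Inequality).** *For any two routings of a colored tree, both $d(p,p|q)$ and $d(q,p|q)$ are at most $\Phi(d(p,q))$.*

*Proof.* Exchanging $p$ with $q$ and red with blue leaves the hybrid unchanged, so it suffices to bound $\delta=d(p,p|q)$. By continuity, assume that all edge probabilities are positive. Put $\varepsilon=d(p,q)<1$. By Formula (1), $\mathbb E\min(b,1)=1-\delta$.

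Suppose first that $\varepsilon\le1/2$. For $0<\theta\le1$, the function

$$
W=W_0+\int_\theta^1V_s\,\frac{ds}{2s}
$$

is biconvex. Since $V_s(1,1)=s/2$, we have $W(1,1)=\frac34+\frac{1-\theta}4=1-\frac\theta4$. Formula (3) and $N_s\ge0$ give

$$
W\le\min(b,1)+\Big(1+\frac12\ln\frac1\theta\Big)(1-ab)_+ .
$$

Formula (2) now yields

$$
\delta\le\frac\theta4+\varepsilon+\frac\varepsilon2\ln\frac1\theta .
$$

Take $\theta=2\varepsilon$, or let $\theta\to0$ if $\varepsilon=0$.

If $\varepsilon>1/2$, put $\lambda=2(1-\varepsilon)\in(0,1)$ and $W(a,b)=\lambda W_0(\lambda a,b/\lambda)$. This function is biconvex, and $W(1,1)=\lambda-\lambda^2/4$. By Formula (3), $W\le\min(b,1)+\lambda(1-ab)_+$. Hence

$$
\delta\le1-\lambda+\lambda^2/4+\lambda\varepsilon=2\varepsilon-\varepsilon^2. \qquad ∎
$$

**Theorem 4 (Error Bound).** *For every tree, dataset and set of plotted features,*

$$
\mathrm{Err}(\widehat{\mathit{PDV}})\le\Delta\,\Phi(\varepsilon)
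\qquad\text{and}\qquad
\mathbb E_v\big|\widehat{\mathit{PDV}}(v)-\mathbb E[M\mid v]\big|\le\Delta\,\Phi(\varepsilon^*).
$$

*Proof.* The first bound combines Proposition 1 and Theorem 3.

For the second, turn each leaf $\ell$ into a red node with one child $(\ell,v)$ for each value $v\in I_\ell$ that occurs in $B$. Extend the routings by

$$
p(\ell,v)=P(v)\beta(\ell),\qquad q(\ell,v)=P(v)P(y\in R_\ell\mid v).
$$

These are the distributions of the same function of a shuffled row and of a row, so $d(p,q)\le\varepsilon^*$. The hybrid gives $(\ell,v)$ probability $P(v)\hat\beta(\ell)$.

For each $v$, compare the probability vectors $\hat\beta(\ell)$ and $P(y\in R_\ell\mid v)$ as in Proposition 1. The mean difference is at most $\Delta\,d(q,p|q)$, and Theorem 3 applies. ∎

**Ensembles, interactions and SHAP.** Consider a sum of trees with ranges $\Delta_t$ and visible dependences $\varepsilon_{t,S}$. Put $\Delta=\sum_t\Delta_t$, assumed positive, and $\varepsilon_S=\sum_t\Delta_t\varepsilon_{t,S}/\Delta$.

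The Partial Dependence Interaction Value of a set $X$ is $\sum_{S\subseteq X}(-1)^{|X|-|S|}\mathit{PDV}_S$. The Background SHAP value of feature $i$ is the mean of $\mathit{PDV}_{S\cup\{i\}}-\mathit{PDV}_S$, where $S$ consists of the features preceding $i$ in a uniformly random order. Their Path-Dependent versions use $\widehat{\mathit{PDV}}$. Let $\bar\varepsilon_i$ be the mean of $(\varepsilon_S+\varepsilon_{S\cup\{i\}})/2$ over the same random order.

**Corollary 5.** *Averaged over the rows of $B$, the absolute error of the cover-based computation is at most:*

- *$\Delta\Phi(\varepsilon_S)$ for the PDV of $S$;*
- *$\Delta\sum_{S\subseteq X}\Phi(\varepsilon_S)$ for the interaction value of $X$;*
- *$2\Delta\Phi(\bar\varepsilon_i)$ for the SHAP value of $i$.*

*Proof.* Apply Theorem 4 to each tree and each set. Then use the triangle inequality and the concavity of $\Phi$. ∎

## 4 Matching the Bound with Two Features

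We first construct routings that approach equality in Theorem 3. We then turn them into a dataset and a decision tree.

**The ladder.** Choose rationals $0<s_0<\dots<s_m<1$, and put $\rho=s_0/2$. We specify a colored tree by its labels. Every node other than the root that has $ab=1$ is a leaf.

1. The root is red and moves $a$ to $1\pm s_0$. Each move has $p$-probability $1/2$.
2. Both children are blue and move $b$ to $1/(1\pm s_0)$, with $p$-probabilities $(1\pm s_0)/2$.
3. The two nodes with $ab\ne1$ start two *chains*, one for each sign $\sigma$. Round $i$ of chain $\sigma$, for $0\le i<m$, makes the move
$$
\Big(1+\sigma s_i,\ \frac1{1-\sigma s_i}\Big)\longrightarrow\Big(1+\sigma s_{i+1},\ \frac1{1-\sigma s_{i+1}}\Big)
$$
in two steps. The plus chain changes $b$ first, and the minus chain changes $a$ first. At each step, the other child is the leaf with $ab=1$ on the same line.

Each step of a chain moves $ab$ away from 1, so every parent lies strictly between its children. The ends of the chains are leaves.

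The quantity $p(u)|ab-1|$ equals $\rho$ at the start of either chain. It stays constant along the chain, because each step preserves the mean of $ab-1$ and the other child contributes zero. The end of the minus chain is the only leaf with $ab<1$. Hence $d(p,q)=\rho$.

Write $s=s_i$ and $s'=s_{i+1}$. In both chains, the first step of round $i$ produces a leaf labeled $(1+s,\frac1{1+s})$. Its probabilities in the plus and minus chains are

$$
\rho\Big(\frac{1-s}{2s}-\frac{1-s'}{s+s'}\Big)\qquad\text{and}\qquad\rho\Big(\frac{1+s}{2s}-\frac{1+s}{s+s'}\Big).
$$

Both equal $\rho\,\frac{(1+s)(s'-s)}{2s(s+s')}$, and at these leaves $1-b=\frac s{1+s}$. The leaf $(1+s_0,\frac1{1+s_0})$ from step 2 contributes a further $s_0/4=\rho/2$ to $\mathbb E(1-b)_+$. Without counting the ends of the chains, we obtain

$$
d(p,p|q)\ \ge\ \rho\Big(\frac12+\sum_{i=0}^{m-1}\frac{s_{i+1}-s_i}{s_{i+1}+s_i}\Big). \tag{4}
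$$

As the grid is refined with its endpoints fixed, the sum tends to $\frac12\ln(s_m/s_0)$.

**Proposition 6.** *For every $0<\tau<1$, there are positive rational routings with $d(p,q)\le\tau$ and with $d(p,p|q)$ arbitrarily close to $\Phi(\tau)$.*

*Proof.* By continuity of $\Phi$, assume that $\tau$ is rational. Let $\eta>0$ be a small rational.

For $\tau<1/2$, take the ladder with $s_0=2\tau$. Extend the minus chain by one blue step that lowers $b$ to $\eta$, again with the other child at $ab=1$. We still have $d(p,q)=\tau$. The new end has probability $\tau/(1-ab)\ge\tau$, so it adds at least $\tau(1-\eta)$ to Formula (4). Refine the grid, and let $s_m\to1$ and $\eta\to0$. The lower bound tends to

$$
\frac\tau2+\frac\tau2\ln\frac1{2\tau}+\tau=\Phi(\tau).
$$

For $\tau\ge1/2$, put $z=1/(1-\tau)$. The root moves $a$ to $\eta$ or $z$. Below $a=\eta$, move $b$ to $\eta$ or $1/\eta$. Below $a=z$, move $b$ to $1/z$ or $1/\eta$. Only the leaf $(\eta,\eta)$ has $ab<1$, and

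$$
d(p,q)=\frac{(z-1)(1-\eta)}{z-\eta}\le\tau .
$$

As $\eta\to0$, the probabilities of $(\eta,\eta)$ and $(z,1/z)$ tend to $\tau$ and $1-\tau$. Thus $\mathbb E(1-b)_+\to\tau+(1-\tau)\tau=\Phi(\tau)$. ∎

The two routings of a dataset are linked, since the shuffle routing must come from that dataset's own marginals. Appendix B shows that this restriction costs nothing.

**Proposition 7.** *Let $p,q$ be positive rational routings. There are a dataset with two features, one of them plotted, and a decision tree with the following properties. Each leaf contains exactly one pair of feature values. Under the shuffle routing, the leaf label has the same distribution as the original leaf label under $p$.*

**Theorem 8 (Sharpness).** *Fix $0<\tau<1$. Consider two-feature datasets with $\varepsilon^*\le\tau$, one plotted feature, and trees with leaf values in $\{0,1\}$. Over these instances, each of the two errors in Theorem 4 has supremum exactly $\Phi(\tau)$.*

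*Proof.* Theorem 4 gives the upper bounds. Apply Proposition 7 to the routings of Proposition 6. By Formula (1), all three distances are preserved. The leaves separate all pairs of values, so $\varepsilon^*=\varepsilon\le\tau$. The leaf values in Proposition 1 prove the first claim.

For the second, exchange the two routings and the two colors before applying Proposition 7. Now $d(q,p|q)$ is close to $\Phi(\tau)$. Each leaf contains a single value of $v$, so its weight in $\mathbb E[M\mid v]$ is $\mu/\alpha=ab\beta$. Its weight in $\widehat{\mathit{PDV}}(v)$ is $b\beta$. For $w_\ell=\mathbf 1[a(\ell)<1]$, the mean absolute difference is therefore $\mathbb E(b-ab)_+=d(q,p|q)$. ∎

## 5 The Best PDP with Covers Alone

A *cover-only method* receives the tree, its leaf values, its covers and the plotted feature, and returns a curve. We allow unlimited computation and knowledge of $\tau$.

Let $\mathcal R(\tau)$ be the infimum, over such methods, of the worst-case error. The worst case ranges over instances with one plotted feature, leaf values in $[0,1]$, and $\varepsilon\le\tau$.

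**Theorem 9.** *For rationals $\tau,\kappa$ with $0<4\tau<\kappa<1$,*

$$
(1-\kappa)^3\,\frac\tau2\ln\frac{\kappa}{4\tau}\ \le\ \mathcal R(\tau)\ \le\ \Phi(\tau). \tag{5}
$$

*Consequently, $\mathcal R(\tau)=(\frac12+o(1))\,\tau\ln\frac1\tau$ as $\tau\to0$. A lower bound of order $\tau\ln\frac1\tau$ already holds with three features and depth $O(\log\frac1\tau)$.*

The proof, in Appendix C, constructs two datasets that give one tree identical covers but different exact PDPs.

## 6 The Best PDP with One Histogram

Suppose that the marginal distribution of $v$ is also known. It suffices to know its histogram between consecutive split thresholds, since this determines every $\alpha(\ell)$.

Amoukou et al. [2022] use the weights $\mu(\ell)/\alpha(\ell)$, divided by their sum, to estimate conditional expectations. We use the same weights for the PDP, with centering in place of the division. Let $\bar w=(\max w_\ell+\min w_\ell)/2$, and define

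$$
g(v)=\bar w+\sum_{\ell:\,v\in I_\ell}(w_\ell-\bar w)\,\frac{\mu(\ell)}{\alpha(\ell)} . \tag{6}
$$

**Theorem 10.** *Formula (6) satisfies $\mathrm{Err}(g)\le\Delta\varepsilon$. For $\tau\le1/4$, every method that sees only the model and the marginal distribution of $v$ has worst-case error at least $\tau$ on the instances of Sect. 5.*

*Proof.* Replacing $\mu(\ell)/\alpha(\ell)$ by $\beta(\ell)$ in Formula (6) gives $\mathit{PDV}(v)$. Since $|w_\ell-\bar w|\le\Delta/2$,

$$
\mathrm{Err}(g)\le\frac\Delta2\sum_\ell\alpha(\ell)\Big|\frac{\mu(\ell)}{\alpha(\ell)}-\beta(\ell)\Big|=\Delta\varepsilon .
$$

For the lower bound, it suffices to treat rational $\tau$. Take three binary features $v,y_0,y_1$, and the depth-2 tree that reads $v$ and returns $y_v$. Define two datasets, one for each sign. In both, $v$ is a fair bit. Given $v=j$, the bit $y_j$ is fair, and independently $y_{1-j}$ equals 1 with probability $\frac12\pm2\tau$.

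The datasets have the same marginal of $v$, and all their leaf covers equal $1/4$. Since $P(y_j=1)=\frac12\pm\tau$, both have $\varepsilon=\tau$, and their exact PDPs are the constants $\frac12\pm\tau$. Any curve has error at least $\tau$ on one of them. ∎

**Complexity.** Formula (6) can be rewritten as

$$
g(v)=\sum_\ell w_\ell\mu(\ell)+\sum_\ell(w_\ell-\bar w)\,\mu(\ell)\Big(\frac{\mathbf 1[v\in I_\ell]}{\alpha(\ell)}-1\Big).
$$

A leaf contributes to the second sum only if its path uses the plotted feature. Each leaf therefore makes a constant number of interval updates in at most $D$ plots. Given sorted thresholds and cumulative histograms, prefix sums produce the full curves of all used features in $O(TLD)$ operations.

## 7 Conclusion

The approximate PDP follows a hybrid of two routings: shuffled data at splits on plotted features, and real data at all other splits. This description yields its exact worst-case error, $\Delta\Phi(\varepsilon)$. For weak dependence, node covers permit no asymptotically better guarantee. Storing one histogram per feature reduces the guarantee to $\Delta\varepsilon$.

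These guarantees are averages over the data, so the error at a rare feature value can be larger. They assume that covers and the exact PDP refer to the same rows. We do not claim that the interaction and SHAP bounds in Corollary 5 are sharp.

## A The Biconvex Functions

This appendix proves Lemma 2.

### A.1 Biconvexity of $V_s$

In the definition of $N_s$, the first product minus the second equals $2s(1-ab)$. Hence, for $0<s\le1$,

$$
(1-ab)_++N_s=\frac{(1+s-a)\big(1-(1-s)b\big)}{2s}\qquad\text{on }Q_s. \tag{7}
$$

The right side is affine in each variable. For $s<1$, the function $N_s$ vanishes on the boundary of $Q_s$. On a horizontal or vertical line, $V_s$ is therefore the convex function $(1-ab)_+$ with at most one interval replaced by its chord. This replacement preserves convexity.

### A.2 Biconvexity of $W_0$

The three regions cover the quadrant, and the formulas agree where the regions meet. There are four kinds of lines.

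- **Fixed $b\ge1/2$.** The function is $1-a/4$ up to $a=2$, and then $1/a$. Both slopes at the joint equal $-1/4$.
- **Fixed $b<1/2$.** The function is affine with slope $b^2-b$ up to $a=1/b$. It then equals $1/a$, whose slope at the joint is $-b^2\ge b^2-b$.
- **Fixed $a\le2$.** The function is a convex parabola up to its vertex $b=1/2$, and then constant.
- **Fixed $a>2$.** The function is a convex parabola up to $b=1/a$, where its slope is $2-a<0$, and then constant.

It is convex in every case.

### A.3 The Pointwise Inequality

Put

$$
H=W_0-(1-ab)_++\int_0^1N_s\,\frac{ds}{2s}.
$$

We must show that $H\le\min(b,1)$.

**Outside $Q_1$.** All $N_s$ vanish, because $Q_s\subseteq Q_1=(0,2]\times[\frac12,\infty)$. If $a\ge2$ and $ab\ge1$, then $H=1/a\le\min(b,1)$. Otherwise $b\le\frac12$ and $ab\le1$, and $H=ab^2\le b$.

**On the curve $ab=1$ in $Q_1$.** Formula (7) with $s=1$ shows that, throughout $Q_1$,

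$$
H=\frac a4+N_1+\int_0^1N_s\,\frac{ds}{2s}. \tag{8}
$$

Write $a=1+r$ and $b=1/a$. Then $N_s=(s^2-r^2)_+/(2sa)$, so

$$
\begin{aligned}
aH&=\frac{(1+r)^2}4+\frac{1-r^2}2+\int_{|r|}^1\frac{s^2-r^2}{4s^2}\,ds\\
&=\frac{(1+r)^2}4+\frac{1-r^2}2+\frac{(1-|r|)^2}4\\
&=1+\frac{r-|r|}2=\min(a,1).
\end{aligned}
$$

Thus $H=\min(b,1)$ on this curve.

**Below the curve in $Q_1$.** When $ab\le1$,

$$
N_s=\frac{(a-1+s)_+\big((1+s)b-1\big)}{2s}\,\mathbf 1\big[|1/b-1|\le s\big].
$$

Every term of Formula (8) is therefore nondecreasing in $a$. Hence $H(a,b)\le H(1/b,b)=\min(b,1)$.

**Above the curve in $Q_1$.** When $ab\ge1$,

$$
N_s=\frac{(1+s-a)\big(1-(1-s)b\big)_+}{2s}\,\mathbf 1\big[|a-1|\le s\big].
$$

Every term of Formula (8) is nonincreasing in $b$. Hence $H(a,b)\le H(a,1/a)=\min(1/a,1)\le\min(b,1)$. ∎

## B The Two-Feature Construction

This appendix proves Proposition 7. Each feature holds random keys that mask the other feature's decisions. This makes both marginals uniform.

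**Encoding the walk.** Insert nodes with a single child so that all leaves have depth $2m$, odd steps leave red nodes, and even steps leave blue nodes. Leaf labels and probabilities are unchanged.

Let $K\ge2$ be a common denominator of the edge probabilities of $p$. At each node, divide $\mathbb Z_K$ among the children in proportion to $p$. A string $z_1,\dots,z_i$ then leads to a node $u$, and uniform strings follow $p$. Define $h(z_1,\dots,z_i)=q(u)/p(u)$.

Averaging $h$ over its last argument gives its value on the shorter string. In particular, $h$ has mean 1 on strings of length $2m$.

**The dataset.** The two features are integers written in base $K$, most significant digit first:

$$
v=(k_2,k_4,\dots,k_{2m},\,x_1,x_3,\dots,x_{2m-1}),
$$

$$
y=(k_1,k_3,\dots,k_{2m-1},\,x_2,x_4,\dots,x_{2m}).
$$

Put $z_i=x_i+k_i \bmod K$ and $P(v,y)=K^{-4m}h(z_1,\dots,z_{2m})$. These numbers are positive and rational.

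For fixed $v$, the map $y\mapsto z$ is a bijection, and the same holds with the features exchanged. Thus $P$ is a probability distribution with uniform marginals.

**The decision tree.** Read all the digits $k_i$, in order of significance within each feature. Then read $x_1,x_2,\dots,x_{2m}$ in this order. Each digit can be read with threshold splits, since the more significant digits of its feature are already known. All splits that read one digit have the same color. Each leaf determines $(v,y)$.

**The labels.** Under the shuffle routing, all digits are independent and uniform. Under $P$, the keys are also independent and uniform, because $x\mapsto z$ is a bijection for fixed keys. Reading the keys therefore leaves the label at $(1,1)$.

Given the keys and the earlier digits, the probability of $x_i$ under $P$ is

$$
\frac1K\cdot\frac{h(z_1,\dots,z_i)}{h(z_1,\dots,z_{i-1})}.
$$

The second factor is the ratio of $q$ to $p$ on the $i$-th edge of the original walk. It multiplies $a$ when $i$ is odd and $b$ when $i$ is even. The final label is therefore that of the original leaf reached by $z$. Under the shuffle routing $z$ is uniform, so this leaf has distribution $p$. ∎

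## C The Cover-Only Lower Bound

This appendix proves Theorem 9. Its upper bound is Theorem 4.

### C.1 The Ladder as a Decision Tree

Take the ladder of Sect. 4 with $s_0=4\tau$ and $s_m=\kappa$, without the extra final step. Then $d(p,q)=2\tau$. Put $\delta=d(p,p|q)$ and $c=1-\kappa$.

Let two features $v$ and $y$ take values $(\sigma,i)\in\{-,+\}\times\{0,\dots,m\}$, ordered lexicographically.

- The value $v=(\sigma,i)$ selects $a=1+\sigma s_0$ at the root. In chain $\sigma$, it stays for the first $i$ red steps and leaves at the next one, if there is one.
- The value $y=(\sigma,i)$ selects $b=1/(1-\sigma s_0)$ at either child of the root. It treats the blue steps of chain $\sigma$ in the same way.

Every test is a threshold split. Give the leaves the values $\mathbf 1[b<1]$, and call this tree $M_0$.

Let $A$ be the distribution of $v$ obtained by drawing its successive decisions with the red edge probabilities of $p$. Define the distribution $C$ of $y$ from the blue edge probabilities. This is well defined, because the two children of the root have the same edge probabilities. Define $A'$ and $C'$ from $q$ in the same way. Then $A\otimes C$, $A'\otimes C'$ and $A\otimes C'$ induce $p$, $q$ and $p|q$, respectively.

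Each ratio $A'(v)/A(v)$ is an $a$-coordinate in the ladder, so it lies in $[1-\kappa,1+\kappa]$. Each ratio $C'(y)/C(y)$ is a $b$-coordinate, so it is at most $1/(1-\kappa)$. Hence

$$
A\ge cA',\qquad A'\ge cA,\qquad C\ge cC'. \tag{9}
$$

As in Proposition 1, the function

$$
\gamma(v)=\mathbb E_{y\sim C}M_0(v,y)-\mathbb E_{y\sim C'}M_0(v,y)
$$

is nonnegative and has mean $\delta$ under $A$.

### C.2 Two Datasets with the Same Covers

The plotted feature now takes either a value $(j,v)$ with $j\in\{1,2\}$, ordered lexicographically, or a new smallest value $\bot$. There are two other features, $y_1$ and $y_2$. Either both are values of $y$, or both equal a new smallest value $\bot$.

The tree first returns 0 if the plotted feature is $\bot$. It next returns 0 if $y_1=\bot$. Otherwise it reads $j$ and evaluates $M_0(v,y_j)$. Its depth is $2m+5$.

For $r\in\{0,1,2\}$, define two distributions:

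- Under $A_r$, the index $j$ is uniform. The value $v$ has distribution $A$ if $j=r$, and $A'$ otherwise.
- Under $C_r$, the features $y_1,y_2$ are independent. The feature $y_j$ has distribution $C$ if $j=r$, and $C'$ otherwise.

Write $[\bot]$ for the point mass at $\bot$ or at $(\bot,\bot)$. For $r\in\{1,2\}$, set

$$
P_r=c^2A_0\otimes C_0+c\,(A_r-cA_0)\otimes[\bot]+c\,[\bot]\otimes(C_r-cC_0)+\kappa^2[\bot]\otimes[\bot].
$$

By Formula (9), all four terms are nonnegative. Their masses are $c^2$, $c\kappa$, $c\kappa$ and $\kappa^2$, which sum to 1. The marginals of $P_r$ are $cA_r+\kappa[\bot]$ and $cC_r+\kappa[\bot]$. All probabilities are rational, so the two datasets can be given the same number of rows.

**Covers.** The two $\bot$-leaves have covers $\kappa$ and $c\kappa$. In each copy of $M_0$, a leaf $\ell$ has cover $\frac{c^2}2q(\ell)$. These numbers are positive and do not depend on $r$.

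**Dependence.** Shuffling changes only the leaf probabilities in copy $r$, which become $\frac{c^2}2p(\ell)$. Hence $\varepsilon=\frac{c^2}2\cdot2\tau\le\tau$.

### C.3 The Error

At $(j,v)$, the exact PDPs of $P_1$ and $P_2$ differ by $c\,\gamma(v)$ in absolute value. By Formula (9), both datasets give this value probability at least $\frac{c^2}2A(v)$.

A cover-only method returns the same curve $g$ for both datasets. By the triangle inequality, its two errors satisfy

$$
\mathrm{Err}_1(g)+\mathrm{Err}_2(g)\ \ge\ \sum_{j,v}\frac{c^2}2A(v)\,c\,\gamma(v)=c^3\delta .
$$

One of them is at least $c^3\delta/2$. Taking expectations gives the same conclusion for randomized methods.

For a sufficiently fine grid, Formula (4) with $\rho=2\tau$ gives $\delta\ge\tau\ln\frac\kappa{4\tau}$. This proves Formula (5). Choosing a rational $\kappa$ of order $1/\ln\frac1\tau$ proves the asymptotic statement for rational $\tau$. Monotonicity of $\mathcal R$ extends it to all $\tau$.

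Finally, for rational $\tau\le1/8$, take $s_i=4\tau\cdot3^i$ and $m=\lfloor\log_3\frac1{8\tau}\rfloor$. Then $\kappa=s_m\le\frac12$, and every summand in Formula (4) equals $\frac12$. Thus $\delta\ge\tau(m+1)$. Every cover-only method therefore has error at least $\tau(m+1)/16$ on one of two datasets, for a tree with three features and depth $2m+5$. ∎
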